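\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite,hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{\textbf{A Short Analysis of Randomized Greedy Sensor Selection\\ under a Budget Constraint}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

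\begin{abstract}
We revisit the high-probability guarantee of Kaya, Hibbard, Tanaka, Topcu and Hashemi for \textsc{Modified Randomized Greedy} (MRG), a sampling algorithm for budget-constrained weak submodular maximization. We derive a stronger bound from one telescoping sum and one application of Markov's inequality, without the usual recursion for the optimality gap. The original theorem assumes that the qualities of the greedy steps form a martingale, and this hypothesis has two readings. If the qualities are the true approximation ratios of the steps, the theorem is a special case of ours. If they may be arbitrary lower bounds on those ratios, we show that the theorem is false, even for submodular objectives and the recommended sample size. Our hypothesis, a bound on the cost-weighted mean quality, is sufficient in both settings.
\end{abstract}

\section{Introduction}\label{sec:intro}

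The operator of a large sensor network can usually afford to activate only part of it. When sensors differ in cost, a natural rule is to keep adding the sensor with the largest gain per unit cost, and finally to compare the result with the best single sensor. For monotone submodular objectives, constant-factor guarantees for this rule go back to Wolsey~\cite{wolsey}. The familiar factor $\frac12(1-1/e)$ was obtained in~\cite{kmn} for coverage functions and in~\cite{kg} for general submodular functions, and the exact factor was recently determined in~\cite{bxb}.

Scanning every sensor in every round is expensive, and~\cite{lazier} proposed scanning only a random sample. Under a cardinality constraint, high-probability guarantees for such methods were given in~\cite{hs} for submodular objectives and in~\cite{hgvt} for weak submodular ones. Hibbard et al.~\cite{acc} and Kaya et al.~\cite{kaya} carried the approach over to budget constraints with the MRG algorithm. Their main guarantee, \cite[Theorem~1]{kaya}, is our subject.

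The standard analysis shows that each round shrinks the optimality gap by some factor and then unrolls this recursion; see \cite[Proposition~7]{bxb} and \cite{npa} for compact recent accounts. The proof for MRG likewise combines an induction over the rounds with the Azuma--Hoeffding inequality. (We rely here on the outline in~\cite{kaya}, which defers the details to~\cite{acc}; we have not consulted the latter.)

In this work, we show that the recursion is unnecessary. We bound the gap in every round from below by the \emph{final} gap and add up the gains. This is a folklore way of obtaining weaker constants for greedy algorithms, but here it already gives more than the published factor. The comparison of the gap with the best gain-to-cost ratio, and the use of the best singleton to pay for the sensor that exhausts the budget, are classical~\cite{wolsey,kmn,kg}. Our concentration step, proved in full, is Hoeffding's exponential-moment method~\cite{hoeffding} applied to a stopped product, in the spirit of~\cite{young,howard}.

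One qualification is unavoidable. The hypothesis in~\cite{kaya} concerns variables that are described there as approximation ratios, but are introduced through an inequality. For true ratios we prove the theorem in full. For arbitrary variables satisfying the inequality we disprove it, and prove its conclusion under a corrected hypothesis.

Section~\ref{sec:motiv} explains the role of the costs, and Section~\ref{sec:back} states the problem and the original guarantee. Section~\ref{sec:main} contains the entire proof. Section~\ref{sec:example} gives the counterexample, on which the proof does not depend.

\section{Motivation: Sensors with Unequal Costs}\label{sec:motiv}

Consider a satellite constellation with many cheap instruments and a few expensive ones. A sampling rule might choose well in nearly every round and still waste most of its budget, because its rare mistakes fall on the expensive instruments. The relevant statistic is therefore the average quality per unit of budget spent. Our proof shows that this statistic controls the outcome of every run, and then bounds its lower tail.

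\section{Preliminaries and Background}\label{sec:back}

\subsection{Notation and Weak Submodularity}

Let $\cN$ be a finite set of sensors, and let $f:2^{\cN}\to\mathbb{R}$ be monotone nondecreasing with $f(\emptyset)=0$. Write $f_j(\cS)=f(\cS\cup\{j\})-f(\cS)$.

\begin{definition}[Weak-submodularity constant]
The constant $w=w_f$, assumed finite, is the least $w\ge1$ such that
\begin{equation}\label{eq:wsc}
f_j(\cT)\le w f_j(\cS)\qquad\text{for all }\cS\subseteq\cT\subset\cN,\ j\notin\cT.
\end{equation}
\end{definition}

Submodular functions are those with $w=1$.

\subsection{Budget-Constrained Selection}

Given a budget $B$ and costs $0<c_j\le B$, put $c(\cS)=\sum_{j\in\cS}c_j$ and $c_{\max}=\max_jc_j$. (The algorithm needs these bounds on $c_j$, since it divides by costs and may return any singleton.) Let $\cS^*$ maximize $f$ subject to $c(\cS^*)\le B$, and let $\OPT=f(\cS^*)>0$. We assume $c(\cN)\ge B$, as otherwise every sensor is selected. Let $U$ be the least integer such that the $U$ cheapest sensors together cost at least $B$. We call $f_j(\cS)/c_j$ the \emph{density} of $j$ at $\cS$, and write
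\[
d(\cS)=\max_{j\notin\cS} f_j(\cS)/c_j .
\]

\begin{algorithm}[t]
\caption{\textsc{Modified Randomized Greedy} (MRG)~\cite{acc,kaya}}\label{alg:mrg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $f$, $\cN$, $c$, $B$, and positive integer sample sizes $r_0,r_1,\dots$
\STATE $\cS\gets\emptyset$, $\cX\gets\cN$
\WHILE{$\cX\ne\emptyset$}
\STATE Draw a uniformly random $\cR\subseteq\cX$ of size $\min\{r_{|\cS|},|\cX|\}$.
\STATE Pick $j\in\cR$ of largest density at $\cS$, and delete it from $\cX$.
\STATE If $c(\cS)+c_j\le B$, accept $j$ into $\cS$; otherwise reject it.
\ENDWHILE
\STATE \textbf{return} the better of $\cS$ and the best singleton.
\end{algorithmic}
\end{algorithm}

Let $V$ be the value of the set returned by Algorithm~\ref{alg:mrg}. Let $j_i$ be the pick in round $i$, put $\cS_i=\{j_1,\dots,j_i\}$, and define
\[
\tau=\min\{i: c(\cS_i)\ge B\}.
\]
All picks before round $\tau$ are accepted. Hence
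\begin{equation}\label{eq:V}
V\ge f(\cS_{i-1})\quad(i\le\tau),\qquad\qquad V\ge f(\{j\})\quad(j\in\cN).
\end{equation}

\begin{definition}[Qualities]
Random variables $\eta_1,\eta_2,\ldots\in[0,1]$ are \emph{qualities} for MRG if
\begin{equation}\label{eq:quality}
f(\cS_i)-f(\cS_{i-1})\ \ge\ c_{j_i}\,\eta_i\,d(\cS_{i-1})\qquad(i\le\tau).
\end{equation}
They are \emph{exact} if equality holds, with $\eta_i=1$ when $d(\cS_{i-1})=0$.
\end{definition}

\subsection{The Original Guarantee}

The hypothesis of \cite[Theorem~1]{kaya} consists of Assumption~1 and the conditions of Lemma~1 of that paper. The latter require a constant first term and bounded increments, and bounded increments are automatic here. The hypothesis thus reads:
\begin{itemize}
\item[(M)] The qualities form a $(0,1]$-valued martingale with respect to the successive selected sets, and $\eta_1$ is a constant that is at least $\mu\ge0$.
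\end{itemize}
The conclusion is that, for each $0<\delta<1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:original}
\frac{V}{\OPT}\ \ge\ \frac{1}{2w^2}\left(1-\exp\left[-\frac1w\left(\mu-\frac{c_{\max}}{B}\sqrt{\frac U2\log\frac1\delta}\right)\right]\right).
\end{equation}

\section{A High-Probability Approximation Factor for MRG}\label{sec:main}

Let $(\cF_i)_{i\ge0}$ be any filtration to which the picks and the qualities are adapted. The statistic of Section~\ref{sec:motiv} is
\[
\Theta=\frac1B\sum_{i=1}^{\tau}c_{j_i}\eta_i .
\]

\begin{assumption}[Cost-weighted mean quality]\label{ass}
For some $\mu\in[0,1]$ and every $i$, we have $\E[c_{j_i}(\eta_i-\mu)\mid\cF_{i-1}]\ge0$ on the event $\{i\le\tau\}$.
\end{assumption}

For exact qualities this is implied by (M), as we check in Corollary~\ref{cor}.

\begin{lemma}[Lower tail of $\Theta$]\label{lem}
Under Assumption~\ref{ass}, for each $0<\delta<1$, with probability at least $1-\delta$,
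\[
\Theta\ \ge\ \theta:=\max\left\{0,\ \mu-\sqrt{\frac{c_{\max}}{2B}\log\frac1\delta}\right\}.
\]
\end{lemma}

\begin{proof}
Put $K=B/c_{\max}$. Let $x_i=c_{j_i}/c_{\max}$ for $i\le\tau$ and $x_i=0$ for $\tau<i\le|\cN|$, so that $\sum x_i\ge K$ and $\sum x_i\eta_i=K\Theta$. For $\lambda>0$ let $m=1-\mu+\mu e^{-\lambda}\in(0,1]$. Bernoulli's inequality $y^x\le1+x(y-1)$, valid for $y>0$ and $x\in[0,1]$, applied with exponents $x_i$ and $\eta_i$, gives
\[
Z_i:=\left(\frac{e^{-\lambda\eta_i}}{m}\right)^{x_i}
\le 1+x_i\left(\frac{1-\eta_i+\eta_ie^{-\lambda}}{m}-1\right)
=1-\frac{1-e^{-\lambda}}{m}\,x_i(\eta_i-\mu).
\]
Since $\{i\le\tau\}\in\cF_{i-1}$, Assumption~\ref{ass} yields $\E[Z_i\mid\cF_{i-1}]\le1$, and so $\E\prod_iZ_i\le1$. By Markov's inequality, $\prod_iZ_i\le1/\delta$ with probability at least $1-\delta$. On that event, taking logarithms,
\[
\lambda K\Theta\ \ge\ K\log\frac1m-\log\frac1\delta .
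\]
As a function of $\lambda$, $\log m$ has value $0$ and slope $-\mu$ at the origin, and its second derivative is $p(1-p)\le\frac14$, where $p=\mu e^{-\lambda}/m$. Hence $\log(1/m)\ge\lambda\mu-\lambda^2/8$, and $\Theta\ge\mu-\lambda/8-\log(1/\delta)/(\lambda K)$. Take $\lambda=\sqrt{8\log(1/\delta)/K}$ and recall that $\Theta\ge0$.
\end{proof}

\begin{theorem}[Guarantee for MRG]\label{thm}
Under Assumption~\ref{ass}, for each $0<\delta<1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\frac{V}{\OPT}\ \ge\ \frac{\theta}{w(1+w)+\theta}\ \ge\ \frac{1-e^{-\theta/w}}{2w},
\end{equation}
and in particular \eqref{eq:original} holds.
\end{theorem}

\begin{proof}
Fix $i\le\tau$ and add the sensors of $\cS^*$ to $\cS_{i-1}$ one at a time. By \eqref{eq:V}, monotonicity and \eqref{eq:wsc},
\[
\OPT-V\ \le\ f(\cS^*\cup\cS_{i-1})-f(\cS_{i-1})\ \le\ w\sum_{j\in\cS^*\setminus\cS_{i-1}}f_j(\cS_{i-1})\ \le\ wB\,d(\cS_{i-1}).
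\]
Multiply by $c_{j_i}\eta_i/B$, apply \eqref{eq:quality}, and sum over $i\le\tau$. The gains telescope, and \eqref{eq:wsc} and \eqref{eq:V} give
\begin{equation}\label{eq:path}
\Theta\,(\OPT-V)\ \le\ wf(\cS_\tau)\ \le\ w\bigl(f(\cS_{\tau-1})+wf(\{j_\tau\})\bigr)\ \le\ w(1+w)V.
\end{equation}
Thus $V/\OPT\ge\Theta/(w(1+w)+\Theta)$ on every run, and Lemma~\ref{lem} gives the first inequality in \eqref{eq:main}.

It remains to compare the bounds. Put $y=\theta/w$. The trapezoid rule for the convex function $e^{-t}$ gives $1-e^{-y}\le\frac y2(1+e^{-y})$, which rearranges to $1-e^{-y}\le 2y/(2+y)$. Therefore
\[
\frac{\theta}{w(1+w)+\theta}=\frac{y}{1+w+y}\ \ge\ \frac{y}{w(2+y)}\ \ge\ \frac{1-e^{-y}}{2w}.
\]
Finally, $Uc_{\max}\ge B$ implies $\theta\ge\mu-\frac{c_{\max}}B\sqrt{\frac U2\log\frac1\delta}$. As $w\ge1$ and $\theta\ge0$, \eqref{eq:original} follows.
\end{proof}

\begin{corollary}[The original theorem for exact qualities]\label{cor}
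If the exact qualities satisfy (M), then \eqref{eq:original} holds with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
With positive probability the first sample contains a densest sensor, and then $\eta_1=1$. Since $\eta_1$ is constant, the martingale has mean $1$. As $\eta_i\le1$, every $\eta_i$ equals $1$ almost surely, so Assumption~\ref{ass} holds.
\end{proof}

This argument also shows that (M) is very restrictive for exact qualities, since it forces every step to be fully greedy. Assumption~\ref{ass} allows genuine sampling errors. With equal costs it asks only that $\E[\eta_i\mid\cF_{i-1}]\ge\mu$, which includes qualities of mean $\mu$ drawn independently of the past. With arbitrary costs it holds whenever the centered sums $\sum_{i\le\min(t,\tau)}c_{j_i}(\eta_i-\mu)$ form a martingale or submartingale, which is what an application of Azuma--Hoeffding to those sums requires.

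Compared with \eqref{eq:original}, the bound \eqref{eq:main} saves a factor of $w$. It also does not involve $U$, so its deviation term is unaffected by very cheap sensors. For $w=1$ and full samples, \eqref{eq:path} gives the factor $1/3$, which exceeds $\frac12(1-1/e)$; better constants are known in that deterministic case~\cite{wolsey,bxb}.

We attached $\eta_\tau$ to the pick that reaches the budget, whether or not it is accepted. The indexing in~\cite{kaya} can also be read as attaching qualities to accepted sensors only. In that case, let $j_1,j_2,\dots$ list the accepted sensors. If they cost less than $B$ in total, append a densest remaining sensor with quality $1$. That sensor was rejected, so it takes the total above $B$. Then \eqref{eq:V} and \eqref{eq:quality} hold for this list, and the proofs are unchanged.

\section{A Counterexample for Inexact Qualities}\label{sec:example}

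We now show that (M) does not suffice when the qualities are only lower bounds. A martingale can drop early and stay low, so its time average need not be concentrated. The instance below makes this happen in MRG, under either indexing and any tie-breaking rule.

\begin{proposition}[Insufficiency of (M)]\label{prop}
There is a submodular instance, with all sample sizes equal to $\frac{|\cN|}{U}\log\frac1\epsilon$ for $\epsilon=1/e$, that has qualities satisfying (M) with $\eta_1=\mu=0.9$, but on which \eqref{eq:original} with $\delta=e^{-15}$ fails with probability greater than $\delta$.
\end{proposition}

\begin{proof}
\emph{The instance.} Let $C=10^5$, and let $B$ be a sufficiently large multiple of $40$. There are $10B^2$ sensors: a set $\cG$ of $7B$ sensors, a set $\cJ$ of $B$ sensors, and the remainder $\cA$. Sensors in $\cJ$ cost $C$ and the others cost $1$. Thus $U=B$ and the sample size is $10B$. If $\cS$ has $g$, $a$ and $z$ members in $\cG$, $\cA$ and $\cJ$, respectively, set
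\[
f(\cS)=g+\min\{a,B/8\}+z+\frac{|\cS|}{B}-\frac{g\,(a-3/2)}{B^4}.
\]
The marginal gains in $\cG$, $\cA$ and $\cJ$ are
\[
1+\frac1B-\frac{a-3/2}{B^4},\qquad \mathbf 1\{a<B/8\}+\frac1B-\frac g{B^4},\qquad 1+\frac1B .
\]
They lie in $(0,1+2/B]$ and do not increase with $\cS$. So $f$ is monotone and submodular, $f(\cS)\le(1+2/B)|\cS|$, and $B$ sensors from $\cG$ show that $\OPT\ge B$.

Every sample of size $10B$ meets $\cA$. Comparing densities gives two rules for such samples, where $a$ and $g$ refer to the current set.
\begin{itemize}
\item[(R1)] While $a<B/8$, the pick is in $\cG$ if the sample meets $\cG$ and $a\le g+1$, and it is in $\cA$ otherwise. Its density is at least $1$, so its exact quality is at least $0.99$.
\item[(R2)] Once $a\ge B/8$, a sample that avoids $\cG$ and meets $\cJ$ yields a pick in $\cJ$.
\end{itemize}

\emph{The hypothesis holds.} Let $H$ be the event that $a<B/8$ when the loop ends. Call a round a \emph{miss} if its sample avoids $\cG$. In each of rounds $2,\dots,B$, at least $6B$ sensors of $\cG$ remain, so given the past a miss has probability at most $(1-0.6/B)^{10B}\le e^{-6}$. Given $j_1$, the probability that for some $k\ge1$ there are at least $k$ misses among the first $10k$ of these rounds is at most
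\[
\sum_{k\ge1}\binom{10k}{k}e^{-6k}\le\sum_{k\ge1}(10e^{-5})^k<0.08 .
\]
Otherwise, for every $t$, the first $t$ of these rounds contain at most $t/10$ misses. By induction and (R1), after those $t$ rounds we have $a\le1+t/10<B/8$ and $g\ge9t/10\ge a-1$. The first $B$ picks then have unit cost and exhaust the budget, so $H$ occurs. Hence $\Pr(H\mid j_1)\ge0.92$.

Choose $\zeta\in(0,0.99)$ smaller than the ratio of any two densities in the instance. Let $Y=0.99$ on $H$ and $Y=\zeta$ otherwise. Let $\cF_i$ be generated by the first $i$ picks, or by the first $i$ accepted sensors; either choice works. Define
\[
\eta_i=0.9\,\frac{\E[Y\mid\cF_i]}{\E[Y\mid\cF_1]}\qquad(i\ge1).
\]
This is a martingale with $\eta_1=0.9$. The denominator is at least $0.99\cdot0.92>0.9$, so $0<\eta_i\le\E[Y\mid\cF_i]\le0.99$. If $a<B/8$ before step $i$, then \eqref{eq:quality} follows from (R1). If not, $H$ is already excluded, so $\eta_i\le\zeta$ and \eqref{eq:quality} holds again. Thus (M) is satisfied.

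\emph{The conclusion fails.} As $B\to\infty$, the probability that the first two rounds are misses tends to $e^{-14}$. In that event $a=2$ and $g=0$ after two rounds, so by (R1) the first $B/8$ picks all lie in $\cA$.

In each of the next $B/20$ rounds, whatever the past, $\cX$ has $(10-o(1))B^2$ sensors, at most $7B$ of them in $\cG$ and at least $0.95B$ in $\cJ$. The sample avoids $\cG$ with probability at least $e^{-7}-o(1)$. Given this, it avoids $\cJ$ with probability at most $e^{-0.95}<1/2$. By (R2), the number of picks from $\cJ$ in these rounds stochastically dominates a $\mathrm{Binomial}(B/20,e^{-8})$ variable, whose mean exceeds $1.6B/C$. With conditional probability $1-o(1)$ there are more than $B/C$ such picks, and so one of them is rejected.

After a rejection, less than $C$ of the budget remains. The loop therefore accepts at most $B/8+B/20+C$ sensors in all, and
\[
V\le(1+2/B)(7B/40+C)<B/5\le\OPT/5 .
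\]
This happens with probability at least $e^{-14}-o(1)>\delta$. On the other hand, $c_{\max}\sqrt U/B\to0$, so the right-hand side of \eqref{eq:original} tends to $\frac12(1-e^{-0.9})>0.29$.
\end{proof}

The same instance shows that the cost weights in Assumption~\ref{ass} cannot be dropped. Its exact qualities have conditional mean at least $0.99(1-e^{-6})>0.9$ in every round $i\le\tau$, and yet \eqref{eq:original} fails for $\mu=0.9$.

A weaker guarantee does follow from (M) alone. The process $1-\eta_i$ is a nonnegative martingale of mean at most $1-\mu$, so the maximal inequality gives $\Pr(\sup_i(1-\eta_i)\ge s)\le(1-\mu)/s$ for $s>0$. Since $\Theta\ge\inf_i\eta_i$, inequality \eqref{eq:path} shows that \eqref{eq:main} holds with probability at least $1-\delta$ when $\theta$ is replaced by $\max\{0,1-(1-\mu)/\delta\}$.

\section{Conclusion}

The guarantee for MRG follows from the inequality $\Theta(\OPT-V)\le w(1+w)V$, which holds on every run, and a tail bound for $\Theta$. This proves and strengthens \cite[Theorem~1]{kaya} for exact qualities. For inexact qualities the martingale hypothesis is insufficient, and a bound on the cost-weighted mean quality repairs it. We have not treated the performance-constrained and robust problems of~\cite{kaya}. Their guarantees use the same martingale hypothesis, and it would be worthwhile to reexamine them under Assumption~\ref{ass}.

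\end{document}
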